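\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tpi}{\widetilde{\pi}}
\newcommand{\QE}{Q_{\mathrm E}}
\newcommand{\QJ}{Q_{\mathrm J}}
\newcommand{\QC}{Q_{\mathrm C}}
\newcommand{\gE}{\gamma_{\mathrm E}}
\newcommand{\gJ}{\gamma_{\mathrm J}}
\newcommand{\gC}{\gamma_{\mathrm C}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{{\sc The price of sampling decomposable graphs\\ through their junction trees}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The junction tree sampler of Green and Thomas has cheaper iterations than the single-edge sampler on decomposable graphs, but fewer moves are open to it. We determine how much can be lost. Even if the tree is redrawn uniformly before every move, the spectral gap on $n$ vertices can be smaller by a factor $2^{n+O(\log n)}$, and by no more. If cliques have at most $w$ vertices, with $w$ somewhat below $\log_2 n$, the worst factor is $\exp[\{3/4+o(1)\}2^w+O(\log n)]$. An exponential loss occurs for a posterior distribution in the graphical Gaussian intra-class model. We also give a collapsed sampler that neither counts nor randomizes junction trees. For every target it dominates the junction tree sampler in the Peskun order, and loses at most a polynomial factor to the single-edge sampler.

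\vspace{5mm}

\noindent {\small {\em Some key words:}
chordal graph, collapsing, graphical model, Markov chain Monte Carlo, Peskun order, spectral gap.}
\end{abstract}

\section{Decomposable graphs and two ways of sampling them}

\subsection{Introduction}

Bayesian determination of a decomposable graphical model calls for samples from a distribution $\pi$ on decomposable graphs. Giudici and Green (1999) obtained these by adding or removing one edge at a time, searching a junction tree to decide whether the change is allowed. Green and Thomas (2013) avoided the search by making the junction tree the state of the chain, and proposing only changes that can be made locally in the current tree. They observed that this has a price, since the state space becomes less well connected, and they suggested reducing it by redrawing the tree from time to time. In their experiment on 50 vertices the two samplers behaved similarly per iteration, and the new one ran about nine times faster.

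How large can the price be, and does redrawing the tree remove it? We know of no earlier bound in either direction. There is reason to expect a reassuring answer. Any edge that can be added to a graph on $n$ vertices can be added in at least a fraction $4/n^2$ of its junction trees, so it might seem that redrawing the tree before every move must bring the loss down to a power of $n$.

We show that this is false, and find the true worst case. It is $2^n$ up to a power of $n$. When the clique size is bounded it is doubly exponential in the bound, and we identify the leading constant. The cause is that a single edge can alter the distribution of a uniform junction tree in many independent places at once, while the sampler alters the tree in only one.

These results are in Section 2. Section 3 gives a modification of the sampler that removes the exponential loss and never reduces the probability of any move. Section 4 shows that the loss is not confined to contrived targets. All the results cover both the single-edge and the multiple-edge junction tree samplers. Related work is discussed in Section 5, and proofs are in the appendices.

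\subsection{Preliminaries on junction trees}

We use the terminology of Lauritzen (1996). Cliques are maximal complete sets, and a decomposable graph $G$ on $n$ vertices has $c(G)\le n$ of them. A junction tree has the cliques as its nodes, and those containing any given complete set form a subtree. Its edges are called links. The separator of a link is the intersection of its ends, and may be empty. We often write unions by juxtaposition, so that $XS=X\cup S$ and $Tx=T\cup\{x\}$.

Removing an edge preserves decomposability if and only if the edge lies in exactly one clique (Frydenberg and Lauritzen, 1989). Adding an edge $xy$ does so if and only if some junction tree has a link from a clique containing $x$ to one containing $y$ (Giudici and Green, 1999). The separator of such a link is the set of common neighbours of $x$ and $y$, because the subtree of any common neighbour must cross the link.

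Let $S$ be a complete set. Take the subtree of the $t_S$ cliques containing $S$, and delete the links whose separator is exactly $S$. We call the resulting $k_S$ sets of cliques the \emph{blocks at $S$}, and write $f_{S,1},f_{S,2},\ldots$ for their sizes. They do not depend on the tree. Indeed, let $\Gamma(S)$ be the graph induced on the vertices outside $S$ that are adjacent to all of $S$. Unless $S$ is itself a clique, removing $S$ from every node of the subtree gives a junction tree of $\Gamma(S)$, so the blocks correspond to the components of $\Gamma(S)$.

Thomas and Green (2009) showed that the junction trees of $G$ are obtained by choosing, independently for each $S$, any $k_S-1$ links that join the blocks at $S$ into a tree, and that their number is
\begin{equation}\label{eq:mu}
\mu(G)=\prod_S \nu_S,\qquad \nu_S=t_S^{\,k_S-2}\prod_{i=1}^{k_S}f_{S,i}.
\end{equation}
Here $\nu_S=1$ if $k_S=1$, and $\sum_S(k_S-1)=c(G)-1$. Consider two cliques in different blocks at $S$, of sizes $f$ and $f'$. Applying the formula for $\nu_S$ with those blocks merged shows that a uniform junction tree links the two cliques with probability
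\begin{equation}\label{eq:link}
\frac{f+f'}{t_S f f'}\ \ge\ \frac{4}{n^2}.
\end{equation}

\subsection{The two samplers}

For $2\le w\le n$, let $\G(n,w)$ be the set of decomposable graphs on $n$ labelled vertices whose cliques have at most $w$ vertices. Thus $w=n$ is the unrestricted case. A target is a positive distribution $\pi$ on $\G(n,w)$, and proposals outside this set are rejected. Any two of its graphs are joined by a sequence of single-edge changes, through the graph with no edges.

The \emph{edge sampler} of Giudici and Green picks a pair of vertices uniformly, proposes to change its status, and applies the Metropolis rule.

The \emph{junction tree sampler} has invariant distribution $\tpi(J)=\pi(G)/\mu(G)$, where $G$ is the graph represented by $J$. It attempts the following two moves with probability $1/2$ each, and applies the Metropolis--Hastings rule.

A connect move picks a link uniformly, with ends $C_X$, $C_Y$ and separator $S$. It independently draws non-empty sets $X\subseteq C_X\setminus S$ and $Y\subseteq C_Y\setminus S$, with probabilities $p(X\mid C_X\setminus S)$ and $p(Y\mid C_Y\setminus S)$, and adds all edges between them. The node $XYS$ is inserted in the link. It absorbs $C_X$ if $C_X=XS$, and $C_Y$ if $C_Y=YS$, inheriting their links.

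A disconnect move picks a clique $D$ uniformly. It draws an unordered pair of disjoint non-empty subsets $X,Y$ with probability $p(X,Y\mid D)$, and sets $S=D\setminus XY$. If the current tree could have arisen by connecting $X$ and $Y$, that move is undone; otherwise the proposal is rejected. There is only one way to undo it, unless both $XS$ and $YS$ were absorbed. In that case we say that $D$ is \emph{split}, and each neighbour of $D$ meeting neither $X$ nor $Y$ is given to $XS$ or $YS$ by a fair coin.

In the single-edge version, $X$ and $Y$ are uniformly chosen singletons. The multiple-edge version first draws their sizes (Green and Thomas, 2013, \S3.3). All that we need about it is that
\begin{equation}\label{eq:p}
p(\{x\}\mid C_X\setminus S)\ge w^{-2},\qquad p(\{x\},\{y\}\mid D)\ge w^{-4},
\end{equation}
which holds in both versions.

\subsection{Measuring the price}

For a reversible chain with transition probabilities $P$, write $Q(G,G')=\pi(G)P(G,G')$ for the equilibrium flow. The spectral gap is
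$$
\gamma=\inf_g\frac{\E(g)}{\var_\pi(g)},\qquad
\E(g)=\frac12\sum_{G,G'}Q(G,G')\{g(G)-g(G')\}^2 .
$$
The largest asymptotic variance of an ergodic average, among functions of unit variance, is $2/\gamma-1$. Taking $g$ to be the indicator of a set $\A$ gives
\begin{equation}\label{eq:cut}
\gamma\le \frac{Q(\A,\A^c)}{\pi(\A)\pi(\A^c)}.
\end{equation}

For graphs differing in one edge, the edge sampler has flow
$$
\QE(G,G')=\binom n2^{-1}\min\{\pi(G),\pi(G')\}.
$$
We give the junction tree sampler the benefit of a fresh uniform tree before every move. The graphs that it visits then form a reversible chain, with
\begin{equation}\label{eq:QJ}
\QJ(G,G')=\sum_{J,J'}\min\{\tpi(J)q(J,J'),\ \tpi(J')q(J',J)\}\qquad(G\ne G').
\end{equation}
Here $J$ and $J'$ range over the junction trees of $G$ and $G'$, and $q$ is the proposal probability. Writing $\gE$ and $\gJ$ for the two gaps, we define the price to be
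$$
L(n,w)=\sup_\pi\ \gE/\gJ .
$$

Redrawing the tree less often does not escape our negative results. Each is proved by bounding a flow $\QJ(\A,\A^c)$. Under any fixed schedule of redrawing, a chain in equilibrium crosses from $\A$ to $\A^c$ within $t$ moves with probability at most $t\QJ(\A,\A^c)$. The two-stage acceptance rule also considered by Green and Thomas can only reduce this flow.

\section{The price of the junction tree}

\subsection{The effect of one edge on the number of junction trees}
\label{sec:example}

We start with an example. Let $T$ have $s$ vertices, and let $A_1,\ldots,A_m$ be distinct subsets of $T$ of size $\lfloor s/2\rfloor$. Let $G$ be the graph on $n=s+m+3$ vertices with cliques
$$
Txz,\qquad Ty,\qquad A_ixv_i\quad(i=1,\ldots,m).
$$
Its only junction tree is the star centred on $Txz$. Form $G'$ by adding the edge $xy$, so that $Ty$ becomes $Txy$. Each clique $A_ixv_i$ may now be linked to either $Txz$ or $Txy$, and $\mu(G')=2^m$.

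The sampler can remove $xy$ only if all $m$ small cliques are linked to $Txz$. This has probability $2^{-m}$, however strongly the target disfavours the edge. In the other direction, adding $xy$ is easy to propose, but the acceptance ratio contains the factor $\mu(G)/\mu(G')=2^{-m}$. With 50 vertices and cliques of size at most 10 we can take $m=39$, and the factor is below $2\times10^{-12}$.

To describe the largest effect of this kind, put
$$
\Lambda(n,w)=\min\left\{n\log2,\ \ \frac34\,2^w+2(1+\log w)\binom{w}{\lfloor w/2\rfloor}\right\}.
$$
The second expression is $\{3/4+o(1)\}2^w$ as $w\to\infty$.

\begin{proposition}\label{prop:mu}
Suppose that $G,G'\in\G(n,w)$ differ in one edge. Then
$$
|\log\mu(G')-\log\mu(G)|\le\Lambda(n,w)+2\log n+3 .
$$
\end{proposition}

The constant $3/4$ is the proportion of subsets of the new clique that do not contain both ends of the new edge. Nearly all of these can be separators at the same time, and each can multiply $\mu$ by about $e$. The proof is in Appendix 1.

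\subsection{The worst case over all targets}

Our main result is that $\Lambda$ also determines the price.

\begin{proposition}\label{prop:price}
For either version of the junction tree sampler, and all $2\le w\le n$,
$$
L(n,w)\le 81\,n^7e^{\Lambda(n,w)} .
$$
Moreover, there are a constant $K$ and a sequence $\epsilon_w\to0$ such that:
\begin{enumerate}
\item[(a)] if $w\ge\log_2n+\log_2\log_2n$, then
$$|\log L(n,w)-n\log2|\le K\log n;$$
\item[(b)] if $w+w^{3/4}\le\log_2n$, then
$$\bigl|\log L(n,w)-\tfrac34\,2^w\bigr|\le\epsilon_w2^w+K\log n;$$
\item[(c)] for any sequence $w=w(n)$, the price is bounded by a power of $n$ if and only if $w\le\log_2\log n+O(1)$.
\end{enumerate}
\end{proposition}

Thus cliques of logarithmic size already allow the full price $2^n$. A fixed bound on clique size gives a polynomial guarantee, but with a constant that is doubly exponential in the bound. The proof is in Appendix 2. For all the targets used in the lower bounds, $\gE\ge1/(6n^2)$, so the comparison is with an edge sampler that is fast.

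\subsection{Non-uniform choice of the junction tree}

One might hope to lower the price by weighting the links of the tree. Suppose that the uniform law of $J$ given $G$ is replaced by any other, fixed before the target is chosen, under which links with different separators remain independent.

In the graph $G'$ of Section \ref{sec:example}, let $p_i$ be the probability that $A_ixv_i$ is linked to $Txz$. Removal of $xy$ is available with probability $\prod p_i$. By the symmetry between $y$ and $z$, removal of $xz$ is available with probability $\prod(1-p_i)$. The product of these two numbers is at most $4^{-m}$, so one of the two moves carries flow at most $2^{-m}\pi(G')$. This is all that the proof of the lower bound in Proposition \ref{prop:price}(a) uses, and that bound therefore holds for every such law.

\section{A collapsed junction tree sampler}

We now keep a junction tree as a data structure only, and arrange that the law of the next graph does not depend on which tree is stored. The two moves are again attempted with probability $1/2$ each.

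\subsection{Connect move}

Pick a link of the stored tree uniformly, rejecting if there is none, and retain only its separator $S$. Traverse the subtree of cliques containing $S$ to find the blocks. Choose $C_X$ uniformly from these $t_S$ cliques. Then choose one of the other $k_S-1$ blocks uniformly, and $C_Y$ uniformly within it. Draw $X$ and $Y$ as before, and propose to add all edges between them.

To update the tree, delete a link with separator $S$ on the path from $C_X$ to $C_Y$, and link these two cliques directly. Then insert $XYS$ as in the original connect move.

\subsection{Disconnect move}

Draw $D$, $X$ and $Y$ as before, and set $S=D\setminus XY$. Reject if $D$ is a single vertex, or if a neighbour of $D$ meets both $X$ and $Y$. Otherwise propose to remove all edges between $X$ and $Y$. No further condition is placed on the stored tree.

To update the tree, replace $D$ by linked nodes $XS$ and $YS$. Give to $YS$ the neighbours of $D$ that meet $Y$, and give the rest to $XS$. If either new node is contained in one of its neighbours, absorb it into such a neighbour.

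\subsection{Proposal probabilities}

Let $G'$ be obtained from $G$ by connecting $X$ and $Y$ across $S$. In $G$, the cliques containing $XS$ lie in one block at $S$, of size $f_X$ say, and we put
$$
a(X)=\sum_{C\supseteq XS}p(X\mid C\setminus S),
$$
summing over those cliques. Define $f_Y$ and $a(Y)$ likewise. The two proposal probabilities are
\begin{equation}\label{eq:q}
q^+=\frac{1}{2\{c(G)-1\}}\times\frac{f_X+f_Y}{t_Sf_Xf_Y}\times a(X)a(Y),\qquad
q^-=\frac{p(X,Y\mid XYS)}{2c(G')}.
\end{equation}
With $R=\pi(G')q^-/\{\pi(G)q^+\}$, we accept the connection with probability $\min(1,R)$ and the disconnection with probability $\min(1,1/R)$.

A move inspects only the cliques containing $S$ and their links. This is the traversal needed for the single factor $\nu_S$ in (\ref{eq:mu}). The other factors are never computed, and there is no randomization step.

\subsection{Detailed balance, irreducibility and efficiency}

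Write $\QC$ and $\gC$ for the flow and the gap of this sampler.

\begin{proposition}\label{prop:collapsed}
For every target on $\G(n,w)$, the graphs visited by the collapsed sampler form an irreducible Markov chain, reversible with respect to $\pi$. In the single-edge version, for all $G\ne G'$,
$$
\QC(G,G')\ge\max\left\{\QJ(G,G'),\ \frac{\QE(G,G')}{2nw^2}\right\},
$$
and hence $\gC\ge\max\{\gJ,\gE/(2nw^2)\}$. The same holds for the multiple-edge versions of the collapsed and junction tree samplers, with $w^4$ in place of $w^2$.
\end{proposition}

The proof is in Appendix 3. By the theorem of Peskun (1973), every function of the graph is estimated with asymptotic variance no larger than under the junction tree sampler with a fresh tree at every move.

Averaging the original proposals over junction trees would not be enough. In Section \ref{sec:example}, the averaged probability of proposing to remove $xy$ is still at most $2^{-m}$. The relaxation of the disconnect move is essential, and collapsing is what makes it compatible with detailed balance.

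\section{Performance on two specific models}

\subsection{A bottleneck that detours do not avoid}
\label{sec:bottleneck}

The targets behind Proposition \ref{prop:price} put almost all their mass on two graphs. Under a smoother target, a chain might go round a blocked move by way of other graphs. We now exhibit an obstruction that persists through changes to a linear number of edges. Clique sizes are unrestricted in this section.

Let $n=2m\ge6$. The graph $G^*$ has hubs $h_1,\ldots,h_m$, all joined to each other, and leaves $\ell_1,\ldots,\ell_m$, with $\ell_i$ joined only to $h_i$. Let $d(G)$ be the number of pairs of vertices on which $G$ and $G^*$ disagree. Let $\A$ be the set of decomposable graphs whose restriction to the hubs has at most two cliques.

\begin{proposition}\label{prop:bottleneck}
For every target, and either version of the junction tree sampler,
$$
\QJ(\A,\A^c)\le ne^{-n/500}+\pi\{G:d(G)>n/100\}.
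$$
\end{proposition}

The reason is that a uniform junction tree shares the leaves evenly among the cliques of hubs. One move cannot turn two equal shares into three.

\subsection{Independent edges, and the graphical Gaussian intra-class model}

In our first model, edges are generated independently and the graph is conditioned to be decomposable. The three pairs among $h_1,h_2,h_3$ have even odds. The other edges of $G^*$ have odds $n^2$, and all remaining pairs have odds $n^{-2}$.

The second is the graphical Gaussian intra-class model of Green and Thomas (2013). Given $G$, an observation is normal with mean zero, unit variances, correlation $\rho$ on each edge, and zero inverse covariance on each non-edge. We take $\rho=\epsilon/n$ to be known, where $\epsilon>0$ is a sufficiently small absolute constant, and put the uniform prior on decomposable graphs. The target is the posterior given $N$ independent observations generated from $G^*$, where
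$$
N/(n^2\log n)\to\infty,\qquad N/n^3\to0 .
$$

\begin{proposition}\label{prop:models}
The inequalities
$$
\gE\ge\frac1{162\,n^2},\qquad \gJ\le e^{-n/600}
$$
hold in the first model for all large $n$, and in the second with probability tending to one. In the first model, $\A$ and $\A^c$ each have probability at least $1/54$.
\end{proposition}

In the first model, therefore, even a junction tree sampler started in equilibrium needs an exponentially long run to estimate $\pi(\A)$. By Proposition \ref{prop:collapsed}, $1/\gC$ is bounded by a power of $n$ in both models. Propositions \ref{prop:bottleneck} and \ref{prop:models} are proved in Appendix 4.

\section{Discussion}

\subsection{Other work on junction tree samplers}

The enumeration of junction trees goes back to Ho and Lee (1989). We have used it in the form given by Thomas and Green (2009); see also Hofer-Temmel and Lehner (2013) for the decomposition into independent local choices.

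Olsson, Pavlenko and Rios (2022), Elmasri (2022) and Thomas (2023) all remark on the expense of computing $\mu(G)$. The first two papers develop samplers with other moves, and Elmasri reports high autocorrelation for the junction tree sampler in simulations. Our lower bounds do not concern those other samplers. They show that variation in $\mu(G)$ would obstruct the original sampler even if $\mu(G)$ cost nothing to compute.

Thomas (2023) compares data structures for the edge sampler. He raises the possibilities of proposing only legal moves and of avoiding the enumeration, and notes that legal connections can be grouped by separator and legal disconnections by clique. For single edges, the tree updates in Section 3 are essentially those of Giudici and Green (1999), as set out in his paper. Elmasri (2022) gives general conditions for multiple-edge changes to preserve decomposability. What we add in Section 3 is the proposal law (\ref{eq:q}) and the comparisons that it yields.

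\subsection{Other work on comparing Markov chains}

That integrating out an auxiliary variable improves a sampler is a familiar principle. Liu (1994) established it for Gibbs samplers, Andrieu and Vihola (2015) for pseudo-marginal algorithms, and Chowdhary et al.\ (2026) give recent results for samplers with an exact conditional step. The inequality $\QC\ge\QJ$ is of this kind. Such general comparisons do not give the size of the loss for junction trees, which is the content of Proposition \ref{prop:price}.

Our lower bounds on $\gE$ use the path method of Diaconis and Stroock (1991), with paths leading to a mode, as Yang, Wainwright and Jordan (2016) did for variable selection.

\subsection{Limitations}

Proposition \ref{prop:price} concerns the worst case, and is consistent with the good performance that Green and Thomas observed on graphs with small cliques. It leaves the leading term undetermined in a window of relative width $o(1)$ around $w=\log_2n$. The exponents in Section 4 have not been optimized, and those bounds are informative only for very large $n$. Finally, we have compared iterations rather than running times. This affects the comparisons only by polynomial factors, but these matter in practice, and we have not timed the collapsed sampler.

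\section*{Appendices}

\subsection*{Appendix 1: Proof of the bound on numbers of junction trees}

Here and in Appendix 2, $G'$ is obtained from $G$ by adding the edge $xy$, the set of common neighbours of $x$ and $y$ is $T$, and $D=Txy$. The cliques of $G'$ are $D$ and the cliques of $G$ other than $Tx$ and $Ty$. Call $S\subseteq D$ \emph{ordinary} if it contains neither all of $T$ nor both of $x$ and $y$. There are $3(2^{|T|}-1)<\frac34\,2^w$ ordinary sets.

\begin{proof}[Proof of Proposition \ref{prop:mu}]
We compare the factors of (\ref{eq:mu}) for the two graphs. If $S\not\subseteq D$, the cliques containing $S$ are unchanged, and so is $\nu_S$. If $S\subseteq D$ contains $x$ and $y$, it contributes no factor for $G$ and the factor 1 for $G'$. There remain $Tx$, $Ty$, $T$ and the ordinary sets.

If $Tx$ is a clique of $G$, its factor is 1 in both graphs. Otherwise $D$ forms a new block at $Tx$. The factor is then multiplied by $t(1+1/t)^{k-1}$, where $k\le t\le n$ are the values in $G$, and this lies in $[1,en]$. The same holds for $Ty$.

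At $T$, the blocks corresponding to $x$ and $y$ are distinct in $G$, with sizes $f_1$ and $f_2$ say. They merge into one of size $f_1+f_2+\delta$, where $\delta\in\{-1,0,1\}$. The factor is multiplied by
$$
\frac{f_1+f_2+\delta}{f_1f_2(t+\delta)}\Bigl(1+\frac\delta t\Bigr)^{k-2}.
$$
Since $\max(f_1,f_2)\le f_1+f_2+\delta\le t+\delta\le n$ and $2\le k\le t$, this lies in $[e^{-1}n^{-2},e]$. Together, these three sets multiply $\mu$ by a number in
\begin{equation}\label{eq:special}
[\,e^{-1}n^{-2},\ e^3n^2\,].
\end{equation}

Now let $S$ be ordinary. If it contains neither $x$ nor $y$, then $\Gamma(S)$ gains the edge $xy$, whose ends already have a common neighbour in $T\setminus S$. If it contains $x$, then $\Gamma(S)$ gains the vertex $y$, whose neighbours there form the non-empty complete set $T\setminus S$. The case $y\in S$ is symmetric. Hence $k=k_S$ is unchanged.

Only the block that comes to contain $D$ can change, and its size changes by at most one. Let $f'_S$ be its size in $G'$. If the size does change, let $f$ be the smaller of its two values and $t$ the smaller value of $t_S$. Then $f\ge f'_S/2$ and $k\le t$, and $\nu_S$ is multiplied or divided by
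\begin{equation}\label{eq:ordinary}
(1+1/f)(1+1/t)^{k-2},
\end{equation}
according as the block grows or shrinks. This equals 1 if $k=1$. For $k\ge2$ it is at most $2^{k-1}$, and also at most $\exp(1+2/f'_S)$.

As $\sum(k_S-1)<n$, the first bound shows that the product of the quantities (\ref{eq:ordinary}) is at most $2^n$.

To use the second, let $S_1\subsetneq S_2$ be ordinary, with $k_{S_2}\ge2$. All cliques of $G'$ containing $S_2$ share a vertex outside $S_1$, so they lie in the block of $D$ at $S_1$. Therefore $f'_{S_1}>f'_{S_2}$. Along a chain of ordinary sets with $k_S\ge2$, the numbers $f'_S$ are thus distinct positive integers, at most $w$ in number. Their reciprocals sum to at most $1+\log w$. By the theorems of Sperner and Dilworth, the subsets of $D$ can be partitioned into at most $\binom w{\lfloor w/2\rfloor}$ chains. So the logarithms of the quantities (\ref{eq:ordinary}) sum to at most
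$$
\frac34\,2^w+2(1+\log w)\binom w{\lfloor w/2\rfloor}.
$$
Combining the two bounds with (\ref{eq:special}) completes the proof.
\end{proof}

\subsection*{Appendix 2: Proof of the bounds on the price}

Abbreviate $\mu(G)$ and $\mu(G')$ to $\mu$ and $\mu'$.

\begin{lemma}\label{lem:flow}
For either version of the junction tree sampler,
$$
n^{-7}\min\{\pi(G),\pi(G')\}\,\frac{\min(\mu,\mu')}{\max(\mu,\mu')}\ \le\ \QJ(G,G')\ \le\ \pi(G')\,\frac{\mu}{\mu'} .
$$
\end{lemma}

\begin{proof}
In a junction tree $J$ of $G$, the cliques containing $x$ and those containing $y$ form disjoint subtrees, so at most one link joins them. Thus $J$ leads to at most one tree $J'$ of $G'$. The sum (\ref{eq:QJ}) has at most $\mu$ non-zero terms, each at most $\pi(G')/\mu'$, and this gives the upper bound.

Put $\beta=\min\{\pi(G),\pi(G')\}/\{2n^5\max(\mu,\mu')\}$. Suppose first that $Tx$ and $Ty$ are not both cliques of $G$. No coins are then tossed, and by (\ref{eq:p}) every $J$ with a suitable link contributes at least $\beta$ to (\ref{eq:QJ}). By (\ref{eq:link}) there are at least $4\mu/n^2$ such trees.

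If both are cliques of $G$, then $D$ can be split in every tree $J'$ of $G'$. If $j$ coins are tossed, there are $2^j$ distinct outcomes $J$, each contributing at least $2^{-j}\beta$. The total is at least $\mu'\beta$. The lower bound follows in both cases.
\end{proof}

\begin{lemma}\label{lem:path}
Suppose that $\G(n,w)$ is arranged as a rooted tree, in which each graph differs from its parent in one edge and is no more probable than its parent. Suppose that, for each graph $F$ other than the root and each $j\ge0$, the descendants $j$ generations below $F$ have total probability at most $B2^{-j}\pi(F)$. Then $\gE\ge1/(6Bn^2)$.
\end{lemma}

\begin{proof}
For a function $g$, let $\Delta(F)$ be the difference between its values at $F$ and at the parent of $F$. Let $F_0=F,F_1,\ldots$ be the path from $F$ towards the root, omitting the root. The variance of $g$ is at most its mean squared deviation from its value at the root. By the Cauchy--Schwarz inequality, and since $\sum(2/3)^j=3$ and $\sum(3/4)^j=4$,
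\begin{align*}
\var_\pi(g)&\le\sum_F\pi(F)\Bigl\{\sum_j\Delta(F_j)\Bigr\}^2
\le3\sum_F\pi(F)\sum_j(3/2)^j\Delta(F_j)^2\\
&\le12B\sum_F\pi(F)\Delta(F)^2\le12B\binom n2\E(g),
\end{align*}
where $\E$ refers to the edge sampler.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:price}]
For graphs differing in one edge, Lemma \ref{lem:flow} and Proposition \ref{prop:mu} give
$$
\QJ\ge e^{-3}n^{-9}e^{-\Lambda}\binom n2\QE\ge\frac{\QE}{81\,n^7e^{\Lambda}} .
$$
For other pairs of distinct graphs $\QE=0$. The same inequality therefore holds between the gaps, which proves all the upper bounds on $L$.

For the lower bounds, fix any pair $G,G'$ as above. Let $\pi(F)$ be proportional to $\theta^j$, where $j$ is the least number of single-edge changes within $\G(n,w)$ leading from $F$ to $\{G,G'\}$, and $0<\theta\le n^{-2}$. Take $G$ as the root and as the parent of $G'$. Give every other graph a parent one step nearer to the pair. No graph has more than $n^2/2$ children, so Lemma \ref{lem:path} applies with $B=1$.

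As $\theta\to0$, both $\pi(G)$ and $\pi(G')$ tend to $1/2$. The flow from $G$ to all other graphs is at most their total probability, which tends to zero. By (\ref{eq:cut}) with $\A=\{G\}$, and Lemma \ref{lem:flow}, $\limsup\gJ\le2\mu/\mu'$. Hence
\begin{equation}\label{eq:lower}
L(n,w)\ge\frac{\mu'}{12\,n^2\mu}.
\end{equation}
With Proposition \ref{prop:mu}, this already gives (a) for bounded $n$ and (b) for bounded $w$, for a suitable $K$. We may assume that these quantities are large.

For (a), use the example of Section \ref{sec:example} with $s=\lceil\log_2n+\log_2\log_2n\rceil-2$ and $m=n-s-3$. There are enough sets $A_i$, because $\binom s{\lfloor s/2\rfloor}$ is of order $n(\log n)^{1/2}$. The largest cliques have $s+2\le w$ vertices, and $\mu'/\mu=2^{n-s-3}$.

For (b), begin with two cliques $Txx'$ and $Tyy'$, where $|T|=w-2$. Let $\F$ consist of the ordinary subsets of $Txy$ whose sizes are within $w^{2/3}$ of $w/2$. By Chebyshev's inequality, $|\F|=\{3/4-o(1)\}2^w$. Put $h=\lfloor w/2+w^{2/3}\rfloor$. For each $S\in\F$, add
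$$
a_S=w^{2(h+1-|S|)}\ \ge\ w^2
$$
new vertices, each adjacent to exactly the vertices of $S$. For large $w$, the number of vertices used is at most
$$
w+2+2^w\,w^{4w^{2/3}+2}\le2^{w+w^{3/4}}\le n .
$$
Leave the others isolated, and call the result $G$. Adding a vertex with a complete neighbourhood preserves decomposability, so both $G$ and $G'$ lie in $\G(n,w)$. The common neighbours of $x$ and $y$ are still the vertices of $T$.

Neither $Tx$ nor $Ty$ is a clique of $G$, so at every ordinary set the block grows, and $\nu_S$ does not decrease. For $S\in\F$, each of its $a_S$ new vertices is isolated in $\Gamma(S)$, so $k_S\ge a_S+1$. At most $w^j$ members of $\F$ contain $S$ and exactly $j$ further vertices. Thus, in $G$,
$$
t_S\le2+a_S\sum_{j\ge0}w^jw^{-2j}=a_S\{1+O(1/w)\}.
$$
Since $f\le t_S$, the multiplier (\ref{eq:ordinary}) is at least
$$
(1+1/t_S)^{k_S-1}\ge\exp\{a_S/(t_S+1)\}=\exp\{1-O(1/w)\}.
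$$
With (\ref{eq:special}), this gives $\log(\mu'/\mu)\ge\{3/4-o(1)\}2^w-2\log n-1$, and (b) follows from (\ref{eq:lower}).

For (c), if $2^w=O(\log n)$ then $\Lambda=O(\log n)$. If $2^w/\log n$ is unbounded, carry out the last construction with $\min\{w,\lfloor\frac12\log_2n\rfloor\}$ in place of $w$. The resulting graphs lie in $\G(n,w)$, and (\ref{eq:lower}) shows that $\log L/\log n$ is unbounded.
\end{proof}

\subsection*{Appendix 3: Proof of the properties of the collapsed sampler}

\begin{proof}[Proof of Proposition \ref{prop:collapsed}]
We first check that the two moves are valid and reverse each other. In a connect move, $C_X$ and $C_Y$ lie in different blocks at $S$, so the path between them has a link with separator $S$. After the exchange of links, the blocks are still joined into a tree. We therefore have a junction tree of $G$, to which the original connect move applies. In $G'$ the only clique meeting both $X$ and $Y$ is $XYS$, so the reverse move is allowed.

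In a disconnect move, if any other clique meets both $X$ and $Y$, then so does the neighbour of $D$ on the path to it. The rejection rule thus depends only on the graph. If the move is not rejected, the update keeps the nodes containing each vertex connected. The pairs of vertices that cease to share a node are exactly those between $X$ and $Y$. A node contained in another is contained in a neighbour, so after the absorptions the nodes are the cliques of the new graph. The result is a junction tree in which cliques containing $XS$ and $YS$ are linked, with separator $S$. Hence the reverse move is allowed.

The pair $G,G'$ determines $\{X,Y\}$. It also determines $S$, as the set of common neighbours in $G$ of any $x\in X$ and $y\in Y$. In every junction tree of $G$, the separator $S$ is chosen with probability $(k_S-1)/\{c(G)-1\}$. A given unordered pair of cliques from the two relevant blocks is then chosen with probability
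$$
\frac1{t_S(k_S-1)}\Bigl(\frac1{f_X}+\frac1{f_Y}\Bigr).
$$
Summing over the cliques from which $X$ and $Y$ can be drawn gives $q^+$ in (\ref{eq:q}), and the formula for $q^-$ is immediate. Neither depends on the stored tree. So the graphs form a reversible Markov chain, with
$$
\QC(G,G')=\min\{\pi(G)q^+,\ \pi(G')q^-\}.
$$

For the original sampler,
$$
\sum_{J,J'}\tpi(J)q(J,J')=\pi(G)q^+,\qquad \sum_{J,J'}\tpi(J')q(J',J)\le\pi(G')q^- .
$$
The equality follows from (\ref{eq:link}). The inequality holds because that sampler must also draw $D$, $X$ and $Y$, and may then reject. A sum of minima is at most the minimum of the sums, so $\QJ\le\QC$.

Finally, let $G$ and $G'$ differ in one edge. In the single-edge version $a(X),a(Y)\ge1/w$, so $q^+\ge2/(n^3w^2)$ by (\ref{eq:link}), while $q^-\ge1/(nw^2)$. Hence
$$
\QC\ge\frac2{n^3w^2}\binom n2\QE\ge\frac{\QE}{2nw^2}.
$$
In the multiple-edge version, (\ref{eq:p}) gives the same conclusion with $w^4$. Irreducibility follows from that of the edge sampler.
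\end{proof}

\subsection*{Appendix 4: Proofs for the two specific models}

\begin{proof}[Proof of Proposition \ref{prop:bottleneck}]
Call $i$ \emph{clean} for $G$ if $h_i$ and $\ell_i$ have the same neighbours in $G$ as in $G^*$. Suppose that $d(G)\le n/100=m/50$. Then at least $0.96m$ indices are clean, and in particular at least two.

Call the cliques of the restriction of $G$ to the hubs its \emph{hosts}. Every host contains all the clean hubs. It is a clique of $G$, since no leaf is adjacent to two clean hubs. For clean $i$ there are two blocks at $\{h_i\}$: the set of all hosts, and the single clique $\{h_i,\ell_i\}$. So a junction tree has exactly one link with separator $\{h_i\}$. It joins $\{h_i,\ell_i\}$ to a host, which we say \emph{carries} $i$. In a uniform junction tree, the hosts carrying the clean indices are independent and uniform.

Call a junction tree \emph{typical} if its graph has $d(G)\le m/50$ and one of the following holds:
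\begin{enumerate}
\item[(a)] $G\in\A$, and every host carries at least a fraction $1/2-1/20$ of the clean indices;
\item[(b)] $G\notin\A$, and every host carries at most a fraction $1/3+1/20$ of them.
\end{enumerate}
By Hoeffding's inequality, a given host violates its condition with probability at most
$$
\exp\{-2(1/20)^2\,0.96m\}\le e^{-n/500}.
$$
There are fewer than $n$ hosts, so the probability under $\tpi$ of the atypical trees is at most the bound in the proposition. The flow into or out of a state is at most its probability. It therefore suffices to show that no move leads from a typical $J$ with graph $G\in\A$ to a typical $J'$ with graph $G'\notin\A$.

Suppose that there is such a move, involving sets $X$ and $Y$. It splits at most one node. If $G$ had only one host and this were split, $G'$ would have two hosts and would lie in $\A$. So some host $C$ of $G$ is not split. It carries at least $0.45\times0.96m=0.432m$ clean indices, of which at least $0.392m$ are also clean for $G'$. For each of these, $\{h_i,\ell_i\}$ is disjoint from $X\cup Y$.

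In every move, an unsplit node passes all its links to cliques disjoint from $X\cup Y$ to a single node of the new tree, with the same separators. That node is either itself, or the node $XYS$ that absorbs it, or what remains of it after $X$ or $Y$ is removed. The only node that can disappear altogether is an inserted $XYS$, which has no such links. Thus one host of $G'$ carries at least $0.392m>(1/3+1/20)m$ clean indices, and $J'$ is not typical.
\end{proof}

\begin{lemma}\label{lem:descent}
Every decomposable graph $G\ne G^*$ can be changed in one edge to a decomposable graph with a smaller value of $d$.
\end{lemma}

\begin{proof}
Two nested decomposable graphs are joined by an increasing sequence of decomposable graphs, each with one more edge than the last (Lauritzen, 1996, Lemma 2.21). This settles the case $G\subseteq G^*$.

Otherwise some $\ell_i$ has a neighbour other than $h_i$. By Dirac's lemma, a decomposable graph with at least two vertices has at least two simplicial vertices, that is, vertices with complete neighbourhoods. So $\Gamma(\{\ell_i\})$ has a simplicial vertex $u\ne h_i$. The common neighbours of $\ell_i$ and $u$ form a complete set. Hence the edge $\ell_iu$ lies in exactly one clique, and can be removed.
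\end{proof}

\begin{lemma}\label{lem:lr}
In the intra-class model of Section 4.2, the following holds with probability tending to one. Every single-edge change between decomposable graphs that reduces $d$ increases the log likelihood by between $N\rho^2/4$ and $N\rho^2$.
\end{lemma}

\begin{proof}
The true variance matrix $\Sigma$ has entries $\rho$ on the edges of $G^*$, and $\rho^2$ or $\rho^3$ on the non-edges. Let $\widehat\Sigma$ be the matrix of sample second moments. By Bernstein's inequality for products of normal variables, the event
$$
\max_{i,j}|\widehat\Sigma_{ij}-\Sigma_{ij}|\le\epsilon\rho
$$
fails with probability at most $2n^2\exp(-\kappa N\epsilon^2\rho^2)$, for an absolute constant $\kappa>0$. This tends to zero, and we work on the event. All implied constants below are absolute.

Consider adding an edge $xy$, with common neighbours $T$ and $|T|=s$. By the clique--separator factorization, the density of an observation $z$ is multiplied by
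$$
\frac{\phi(z_{Txy})\,\phi(z_T)}{\phi(z_{Tx})\,\phi(z_{Ty})},
$$
where each $\phi$ is a centred normal density with unit variances and all correlations equal to $\rho$. Put
$$
b=\frac\rho{1-\rho+s\rho},\qquad u=z_x-b\sum_{i\in T}z_i,\qquad v=z_y-b\sum_{i\in T}z_i .
$$
Under $\phi$, the residuals $u$ and $v$ are independent of $z_T$, with variance $\tau=(1-\rho)(1+b)$ and correlation $r=\rho/(1+s\rho)$. The logarithm of the multiplier is therefore
\begin{equation}\label{eq:lr}
-\frac12\log(1-r^2)+\frac{2ruv-r^2(u^2+v^2)}{2\tau(1-r^2)}.
\end{equation}

Since $s\rho\le\epsilon$, both $b$ and $r$ are $\rho\{1+O(\epsilon)\}$, and $\tau=1+O(\epsilon)$. The off-diagonal entries of $\widehat\Sigma$ are at most $2\rho$ in modulus. So the sample mean of $uv$ is
$$
\widehat\Sigma_{xy}+O(bs\rho)+O\{b^2(s+s^2\rho)\}=\Sigma_{xy}+O(\epsilon\rho),
$$
and in the same way the sample means of $u^2$ and $v^2$ are $1+O(\epsilon)$. The sample mean of (\ref{eq:lr}) is thus
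$$
\rho\Sigma_{xy}-\rho^2/2+O(\epsilon\rho^2),
$$
uniformly in $x$, $y$ and $T$. This is $\rho^2\{1/2+O(\epsilon)\}$ if $xy$ is an edge of $G^*$, and $-\rho^2\{1/2+O(\epsilon)\}$ otherwise. The result follows for small $\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:models}]
Use Lemma \ref{lem:descent} to choose parents, with $G^*$ as the root. A descendant $j$ generations below $F$ is determined by its $j$ additional disagreements with $G^*$.

In the first model, each disagreement multiplies the probability by $n^{-2}$, except on the three pairs with even odds. These descendants therefore have total probability at most
$$
\pi(F)\sum_{i=0}^{\min(3,j)}\binom3i\left\{\binom n2n^{-2}\right\}^{j-i}\le27\times2^{-j}\pi(F).
$$
In the second model we work on the event of Lemma \ref{lem:lr}. For large $n$ we have $\exp(N\rho^2/4)\ge n^2$, so the same bound holds. Lemma \ref{lem:path} with $B=27$ now gives $\gE\ge1/(162n^2)$.

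The bound on descendants also holds for $F=G^*$. Summing over $j$ gives
$$
\pi(\A)\ge\pi(G^*)\ge1/54,\qquad \pi\{G:d(G)>n/100\}\le54\times2^{-n/100}.
$$
Let $G^\circ$ be $G^*$ with the three edges among $h_1,h_2,h_3$ removed. It is decomposable and has three hosts, so it lies outside $\A$. In the first model $\pi(G^\circ)=\pi(G^*)$. In the second,
$$
\pi(G^\circ)\ge\pi(G^*)\exp(-3N\rho^2)=e^{-o(n)}.
$$
In either case (\ref{eq:cut}) and Proposition \ref{prop:bottleneck} give $\gJ\le\exp\{-n/500+o(n)\}$, as required.
\end{proof}

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}

\item Andrieu, C. and Vihola, M. (2015). Convergence properties of pseudo-marginal Markov chain Monte Carlo algorithms. {\em Annals of Applied Probability}, {\bf 25}, 1030--77.

\item Chowdhary, A., Milinanni, F., Chung, J., and Newman, E. (2026). Exploiting exact conditionals improves conditioning: provably fast mixing time bounds by sampling from the marginal. arXiv:2608.27884.

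\item Diaconis, P. and Stroock, D. (1991). Geometric bounds for eigenvalues of Markov chains. {\em Annals of Applied Probability}, {\bf 1}, 36--61.

\item Elmasri, M. (2022). Parallel sampling of decomposable graphs using Markov chain on junction trees. arXiv:2209.02008.

\item Frydenberg, M. and Lauritzen, S.~L. (1989). Decomposition of maximum likelihood in mixed graphical interaction models. {\em Biometrika}, {\bf 76}, 539--55.

\item Giudici, P. and Green, P.~J. (1999). Decomposable graphical Gaussian model determination. {\em Biometrika}, {\bf 86}, 785--801.

\item Green, P.~J. and Thomas, A. (2013). Sampling decomposable graphs using a Markov chain on junction trees. {\em Biometrika}, {\bf 100}, 91--110. arXiv:1104.4079.

\item Ho, C.-W. and Lee, R.~C.~T. (1989). Counting clique trees and computing perfect elimination schemes in parallel. {\em Information Processing Letters}, {\bf 31}, 61--8.

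\item Hofer-Temmel, C. and Lehner, F. (2013). Clique trees of infinite locally finite chordal graphs. arXiv:1311.7001.

\item Lauritzen, S.~L. (1996). {\em Graphical Models}. Clarendon Press, Oxford.

\item Liu, J.~S. (1994). The collapsed Gibbs sampler in Bayesian computations with applications to a gene regulation problem. {\em Journal of the American Statistical Association}, {\bf 89}, 958--66.

\item Olsson, J., Pavlenko, T., and Rios, F.~L. (2022). Sequential sampling of junction trees for decomposable graphs. {\em Statistics and Computing}, {\bf 32}. arXiv:1806.00584.

\item Peskun, P.~H. (1973). Optimum Monte-Carlo sampling using Markov chains. {\em Biometrika}, {\bf 60}, 607--12.

\item Thomas, A. (2023). Implementing a Metropolis sampler on decomposable graphs using a variety of ways to represent the graph. arXiv:2310.10774.

\item Thomas, A. and Green, P.~J. (2009). Enumerating the junction trees of a decomposable graph. {\em Journal of Computational and Graphical Statistics}, {\bf 18}, 930--40.

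\item Yang, Y., Wainwright, M.~J., and Jordan, M.~I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. {\em Annals of Statistics}, {\bf 44}, 2497--532.

\end{list}

\end{document}
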